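\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{\bf A Telescoping Proof of Error Control for Model-free Sign Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many treatment effects are each measured twice, disagreements between the two replicates can be used to decide which signs to report. Loper and Regier showed that their Sort, Select, Estimate method, which works in this way, asymptotically controls the proportion of wrong signs under weak dependence. Their proof takes a union bound along a subsequence and then interpolates across the gaps. In this article, we replace that construction with one telescoping sum. The resulting proof is self-contained and fits on half a page. Under the same hypotheses, it also gives an explicit finite-sample bound.
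\end{abstract}

\section{Introduction}

Let $\theta_1,\ldots,\theta_n$ be unknown treatment effects, each measured in two replicates. The Sort, Select, Estimate (SSE) method of \citet{loper} ranks the effects using the first replicate. It then reports signs for the longest initial segment of the ranking on which the replicates rarely disagree (Section~\ref{sec:method}). A wrongly reported sign is called a type S error. The main theorem of \citet{loper} states that SSE controls the proportion of these errors as $n\to\infty$.

The difficulty is that the length of the segment depends on the data. One must therefore show that a running average of dependent indicators is close to its mean at all large indices simultaneously. The usual approach controls a sparse set of indices first and then fills in the others (Section~\ref{sec:related}).

In this article, we treat all indices at once (Section~\ref{sec:analysis}). Let $Z_k$ be the distance between the $k$th running average and its mean. At step $k$, this distance rises by at most $1/k$, so
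\[
Z_k^3-Z_{k-1}^3\leq 3Z_k^2/k.
\]
The expectation of $Z_k^2$ is a variance, which is $O(1/k)$ by hypothesis. The right side thus has expectation $O(1/k^2)$, and summing over $k$ controls the maximum. This yields the full theorem, together with a finite-sample guarantee, which \citet{loper} left for future work.

We close with two limitations of that guarantee (Section~\ref{sec:discussion}). The complete proof is in Appendix~\ref{apdx:proofs}. It relies on none of the results cited below.

\section{Related work}
\label{sec:related}

\citet{loper} give the only earlier proof of their theorem that we know of. It follows Rajchman's method of squares \citep[see][Theorem 5.1.2]{chung}. Half of the error tolerance is spent on Chebyshev's inequality and a union bound over the perfect squares. A separate lemma compares every other index with a nearby square, and its remainder fits into the other half of the tolerance once $n$ is large. Our proof has no subsequence, union bound, interpolation lemma, split tolerance, or asymptotic remainder. The short final passage from running averages to sign errors is theirs, and we reprove it in full. An earlier version of their article \citep{loper2024} gives a finite-sample guarantee for a different selection rule, assuming independent groups of measurements.

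Other proofs of the strong law of large numbers could be adapted to this problem. \citet{etemadi} uses geometric subsequences, and \citet{abdesselam} uses dyadic blocks. \citet{neri} uses geometric subsequences to bound the chance of a deviation of size $\delta$ after time $N$ by $O(1/(\delta^3N))$ for pairwise independent variables, the same order that we obtain. \citet{davenport} and \citet{lyons} deduce strong laws for bounded variables from the convergence of $\sum_k \E[Z_k^2]/k$, which is the series that appears in our argument. They also pass through a subsequence. Each of these routes keeps the two stages of choosing special indices or blocks and then recovering a general index.

\citet{tao} shows that a square-integrable function with bounded derivative vanishes at infinity. \citet[Lemma 6]{farkas} bound such a function $f$ by integrating the derivative of $|f|^3$. We borrow this device from real analysis: our Lemma~\ref{lem:cube} is a discrete version of it on the time scale $t=\log k$. Our contribution is the observation that, applied to each sample path, it replaces the whole subsequence argument in the analysis of SSE.

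\section{The SSE method}
\label{sec:method}

We recall the setting and method of \citet{loper}.

\subsection{SSE input}

Each parameter $\theta_i$, $i\geq1$, has a non-random proposal measurement $W_i^{(1)}$ and a random validation measurement $W_i^{(2)}$. SSE receives the first $n$ pairs of measurements, a target level $\beta\in(0,1)$, and a constant $q\in(0,1)$ describing the quality of the validation measurements.

\begin{definition}
The measurement $W_i^{(2)}$ is $q$-faithful if $\PP\big(\sign(W_i^{(2)})=\sign(\theta_i)\big)\geq q$.
\end{definition}

\subsection{SSE output}

Let the permutation $\rho_n$ list $1,\ldots,n$ in decreasing order of $|W_i^{(1)}|$, with ties broken by a fixed rule. Define the disagreement indicators, their running averages, and the cutoff by
\begin{gather*}
D_i=\mathbb{I}\big(\sign(W_i^{(1)})\neq\sign(W_i^{(2)})\big),\qquad
U_{n,k}=\frac1k\sum_{i=1}^k D_{\rho_n(i)},\\
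k_n^*=\max\{1\leq k\leq n:\ U_{n,k}\leq\beta q\}.
\end{gather*}
SSE reports the proposal signs at the indices $\rho_n(1),\ldots,\rho_n(k_n^*)$. Throughout, the maximum of an empty set is $0$.

\begin{definition}
Let $v_{n,k}$ be the non-random fraction of indices $i\in\{\rho_n(1),\ldots,\rho_n(k)\}$ with $\sign(W_i^{(1)})\neq\sign(\theta_i)$, and let $v_{n,0}=0$. The type S error proportion of SSE is $V_n=v_{n,k_n^*}$.
\end{definition}

\section{Analysis of SSE's error control}
\label{sec:analysis}

We begin with a deterministic inequality. It bounds the largest of many running averages by a weighted sum of their squares.

\begin{lemma}\label{lem:cube}
Let $x_1,\ldots,x_n\in[-1,1]$ and $z_k=|x_1+\cdots+x_k|/k$. For $1\leq N\leq n$,
\[
\max_{N\leq k\leq n}z_k^3\ \leq\ z_N^2+3\sum_{k=N+1}^n\frac{z_k^2}{k}.
\]
\end{lemma}

When the $x_i$ are centered random variables, the expectation of the right side involves only the variances of their averages. This leads directly to the following result, whose last sentence is Theorem 1 of \citet{loper}.

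\begin{theorem}\label{thm:main}
Suppose that every $W_i^{(2)}$ is $q$-faithful and that, for some constant $c$,
\begin{equation}\label{eq:dep}
\sum_{\substack{i,j\in T\\ i\neq j}}\cov(D_i,D_j)\leq c|T|\qquad\text{for all finite }T\subset\mathbb{N}.
\end{equation}
Given $\delta>0$, put $N_n=\max\{1\leq k\leq n:\ \E[U_{n,k}]\leq\beta q-\delta\}$. Whenever $N_n\geq1$,
\begin{equation}\label{eq:main}
\PP\left(V_n>\beta+\delta/q\right)\leq\frac{1+4c}{\delta^3N_n}.
\end{equation}
In particular, if $N_n\to\infty$, then $\PP(V_n>\beta+\delta/q)\to0$.
\end{theorem}

\begin{remark}
The proof uses \eqref{eq:dep} only to bound the variances of the $U_{n,k}$. With no condition on dependence, the same lines give
\[
\PP\left(V_n>\beta+\delta/q\right)\leq\frac1{\delta^3}\left(\var(U_{n,N_n})+3\sum_{k=N_n+1}^n\frac{\var(U_{n,k})}{k}\right).
\]
For example, suppose that $c|T|$ in \eqref{eq:dep} is relaxed to $c|T|^{2-\varepsilon}$ for some $\varepsilon\in(0,1]$. Then $\var(U_{n,k})\leq(1/4+c)k^{-\varepsilon}$, so the bound is $O(N_n^{-\varepsilon})$ and asymptotic control persists. By contrast, the series of Chebyshev bounds along the squares diverges when $\varepsilon\leq1/2$.
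\end{remark}

\begin{remark}
The order $1/N_n$ in \eqref{eq:main} cannot be improved uniformly over the models allowed by the theorem.\footnote{The method of squares gives the order $\sum_{m\geq\sqrt{N_n}}m^{-2}\asymp N_n^{-1/2}$. A display in the proof of \citet{loper} records this union bound as $O(1/N_n)$; the discrepancy does not affect their limit.} Suppose that $\delta\leq\beta q$ and $\beta+\delta/q<1/2$, and fix an even $n\geq1/(1-q)$. Take $W_i^{(1)}=1/i$. Take $\theta_i=-1$ for $n/2<i\leq n$ and $\theta_i=1$ for all other $i$. With probability $1/n$, let every $W_i^{(2)}$ equal $1$; otherwise, let every $W_i^{(2)}$ equal $\theta_i$. These measurements are $q$-faithful. Only $n/2$ of the $D_i$ are non-constant, and each covariance is at most $1/n$, so \eqref{eq:dep} holds with $c=1/2$. Also $N_n\geq n/2$, because $U_{n,n/2}=0$. With probability $1/n\geq1/(2N_n)$ there are no disagreements, in which case $k_n^*=n$ and $V_n=1/2>\beta+\delta/q$.
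\end{remark}

\section{Discussion}
\label{sec:discussion}

This article derived the error control of SSE from a telescoping sum and one use of Markov's inequality. The finite-sample bound that comes with this proof has two limitations.

First, it involves $c$ and $N_n$, which depend on the unknown law of the validation measurements. The study design may supply $c$: if the measurements fall into independent groups of size at most $b$, then $c=(b-1)/4$ is valid and \eqref{eq:main} reads $b/(\delta^3N_n)$. The index $N_n$, however, is not observed.

Second, the factor $\delta^{-3}$ makes the bound numerically useful only for very large screens. We do not claim that this dependence on $\delta$ is optimal.

\begin{thebibliography}{99}

\bibitem[Abdesselam(2018)]{abdesselam}
A.~Abdesselam. The weakly dependent strong law of large numbers revisited. arXiv:1801.09265, 2018.

\bibitem[Chung(1974)]{chung}
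K.~L. Chung. \emph{A Course in Probability Theory}. Academic Press, second edition, 1974.

\bibitem[Davenport et~al.(1963)]{davenport}
H.~Davenport, P.~Erd\H{o}s, and W.~J. LeVeque. On Weyl's criterion for uniform distribution. \emph{Michigan Mathematical Journal}, 10:311--314, 1963.

\bibitem[Etemadi(1981)]{etemadi}
N.~Etemadi. An elementary proof of the strong law of large numbers. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 55:119--122, 1981.

\bibitem[Farkas and Wegner(2014)]{farkas}
B.~Farkas and S.-A. Wegner. Variations on Barb\u{a}lat's lemma. arXiv:1411.1611, 2014.

\bibitem[Loper and Regier(2022)]{loper}
J.~Loper and J.~Regier. Model-free sign estimation for high-throughput screenings. arXiv:2208.01745, first posted in 2022 and subsequently revised.

\bibitem[Loper and Regier(2024)]{loper2024}
J.~Loper and J.~Regier. Model-free error assessment for breadth-first studies, with applications to cell-perturbation experiments. June 2024 version of arXiv:2208.01745.

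\bibitem[Lyons(1988)]{lyons}
R.~Lyons. Strong laws of large numbers for weakly correlated random variables. \emph{Michigan Mathematical Journal}, 35(3):353--359, 1988.

\bibitem[Neri(2024)]{neri}
M.~Neri. Quantitative strong laws of large numbers. arXiv:2406.19166, 2024.

\bibitem[Tao(1997)]{tao}
G.~Tao. A simple alternative to the Barb\u{a}lat lemma. \emph{IEEE Transactions on Automatic Control}, 42(5):698, 1997.

\end{thebibliography}

\newpage
\appendix

\section{Proofs}
\label{apdx:proofs}

\begin{lemma*}[Restatement of Lemma~\ref{lem:cube}]
Let $x_1,\ldots,x_n\in[-1,1]$ and $z_k=|x_1+\cdots+x_k|/k$. For $1\leq N\leq m\leq n$, we have $z_m^3\leq z_N^2+3\sum_{k=N+1}^n z_k^2/k$.
\end{lemma*}

\begin{proof}
For $k\geq2$, the triangle inequality gives $z_k\leq z_{k-1}+1/k$. Since $t^3$ is convex on $[0,\infty)$,
\[
z_k^3-z_{k-1}^3\leq3z_k^2\,(z_k-z_{k-1})\leq3z_k^2/k.
\]
Sum over $N<k\leq m$ and use $z_N^3\leq z_N^2$.
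\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
Suppose that every $W_i^{(2)}$ is $q$-faithful and that \eqref{eq:dep} holds. Given $\delta>0$, put $N_n=\max\{1\leq k\leq n:\ \E[U_{n,k}]\leq\beta q-\delta\}$. Whenever $N_n\geq1$, we have $\PP(V_n>\beta+\delta/q)\leq(1+4c)/(\delta^3N_n)$. In particular, this probability tends to $0$ if $N_n\to\infty$.
\end{theorem*}

\begin{proof}
Fix $n$ and drop it from the subscripts. Write $\mu_k=\E[U_k]$, $Z_k=|U_k-\mu_k|$, and $M=\max_{N\leq k\leq n}Z_k$. An indicator has variance at most $1/4$, so \eqref{eq:dep} with $T=\{\rho(1),\ldots,\rho(k)\}$ gives $\E[Z_k^2]\leq(1+4c)/(4k)$. By Markov's inequality and Lemma~\ref{lem:cube} with $x_i=D_{\rho(i)}-\E[D_{\rho(i)}]$,
\[
\PP(M>\delta)\leq\frac{\E[M^3]}{\delta^3}\leq\frac{1+4c}{4\delta^3}\left(\frac1N+3\sum_{k>N}\frac1{k^2}\right)\leq\frac{1+4c}{\delta^3N}.
\]

It remains to check that $M\leq\delta$ implies $V\leq\beta+\delta/q$. If the $i$th proposal sign is wrong, then $D_i=1$ whenever the $i$th validation sign is right, so $\E[D_i]\geq q$. Hence the constants $v_k$ and $\mu_k$ satisfy $qv_k\leq\mu_k$ for $1\leq k\leq n$. When $M\leq\delta$, we have $U_N\leq\mu_N+\delta\leq\beta q$. Therefore $k^*\geq N$, and
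\[
qV=qv_{k^*}\leq\mu_{k^*}\leq U_{k^*}+M\leq\beta q+\delta.\qedhere
\]
\end{proof}

\end{document}
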